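# Worst-Case Size of a Non-monotone Filter with Several Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-monotone filter of Gould and Toint absorbs a dominated point by erasing part of the dominated region, and so creates entries that are not iterates. The largest number of entries that this rule can produce in $n$ updates is studied for a fixed number $d\ge2$ of criteria. It is of order $n^{d/2}$ for even $d$. For odd $d$ it is shown to lie, up to constant factors, between $n^{(d-1)/2}\alpha(n)$ and $n^{(d-1)/2}\log n$, where $\alpha$ is the inverse Ackermann function. The worst case is thus linear for two criteria, superlinear but nearly linear for three, and quadratic for four.

## 1 Introduction

We study the storage needed by filter methods for problems of the form

$$\text{minimize } f(x)\quad\text{subject to } c_i(x)=0,\quad i=1,\dots,d-1,\tag{1.1}$$

where each $c_i$ is a group of constraints. Such a method judges an iterate by the vector of $d$ criteria $(\|c_1(x)\|,\dots,\|c_{d-1}(x)\|,f(x))$, which it compares with a stored list of vectors, the filter.

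Fletcher and Leyffer (2002) introduced filters with two criteria, and Gould, Leyffer and Toint (2004) introduced filters with many. In both cases every entry comes from an iterate, so $n$ updates leave at most $n$ entries. Gould and Toint (2006) proposed a two-criteria filter that may accept a dominated point, at the price of the dominated area that is lost. The entries dominating that point are then replaced by two artificial ones. They note that this can shorten the list, and that a trial point is assessed in one pass through it.

Their update and their area extend directly to $d$ criteria. We ask how long the list can then become.

The closest results concern a single orthant from which pieces are only erased. Up to a change of sign, the entries are then the maximal empty orthants of Kaplan, Rubin, Sharir and Verbin (2008), or the local upper bounds of Klamroth, Lacour and Vanderpooten (2015). Their worst-case number is $\Theta(n^{\lfloor d/2\rfloor})$. The upper bound goes back to the theorem of Boissonnat, Sharir, Tagansky and Yvinec (1998) that a union of $n$ equal axis-parallel cubes in $\mathbb R^d$, $d\ge2$, has complexity $O(n^{\lfloor d/2\rfloor})$.

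A non-monotone filter may alternate between adding and erasing arbitrarily often. With time as an extra coordinate, the same theorem gives $O(n^{\lceil d/2\rceil})$ entries. This settles even $d$, but leaves a factor $n$ undecided for odd $d$. For three criteria it does not distinguish linear from quadratic growth.

We prove that neither bound is the answer for odd $d$. Alternation costs at most a factor $O(\log n)$, and it can cost a factor $\Omega(\alpha(n))$. This determines the growth exponent in every dimension. We do not close the gap between $\alpha(n)$ and $\log n$.

## 2 A Non-monotone Filter with Several Criteria

Inequalities between vectors hold in every component. We call

$$U(p)=\{u\mid u\ge p\}\quad\text{and}\quad L(p)=\{u\mid u<p\}$$

the *up-orthant* and the *down-orthant* with *apex* $p$. The $i$-th unit vector is $e_i$.

### 2.1 Updating the filter

Given points $p^1,p^2,\dots$ in $\mathbb R^d$, the dominated region evolves according to

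$$D_0=\emptyset,\qquad D_t=\big(D_{t-1}\cup U(p^t)\big)\setminus L(p^t).\tag{2.1}$$

The *entries* of the filter are the minimal points of $D_t$. A closed, upward closed set has $p$ on its boundary exactly when it contains $U(p)$ and misses $L(p)$. Thus (2.1) is the smallest change that puts the new point on the boundary.

The list is updated as follows. If $p^t\notin D_{t-1}$, then $p^t$ is added. Otherwise each entry $g<p^t$ is replaced by the $d$ points obtained by raising one coordinate of $g$ to that of $p^t$. Non-minimal points are then discarded. Every coordinate of an entry is therefore the corresponding coordinate of some $p^t$.

For $d=2$ at most two replacements survive, and we recover the rule of Gould and Toint, apart from conventions on the boundary and on redundant entries.

Let $N_d(n)$ be the largest number of entries after at most $n$ updates. For $d=2$ an update lengthens the list by at most one. Pairwise incomparable points are all retained. Hence

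$$N_2(n)=n\quad\text{and}\quad N_d(n)\ge n.\tag{2.2}$$

### 2.2 Insertions and erasures

An *operation* is either an *insertion* $D\mapsto D\cup U(p)$ or an *erasure* $D\mapsto D\setminus L(p)$. A family of operations or orthants is *generic* if no two apexes agree in any coordinate.

**Lemma 2.1** *$N_d(n)$ is the largest number of minimal points of a set obtained from $\emptyset$ by at most $n$ operations. It is attained by a generic sequence.*

**Proof.** The update (2.1) is an insertion if $p^t\notin D_{t-1}$ and an erasure otherwise. Conversely, an operation that changes $D$ coincides with the update at its apex. This proves the first claim.

Let a sequence of operations produce $D$, and let $\Gamma$ be the grid formed by the coordinates of its apexes. Lower these coordinates by distinct amounts, smaller than every non-zero difference between them. The new sequence is generic. It produces a set $D'$ with $D'\cap\Gamma=D\cap\Gamma$, because the tests $u\ge p$ and $u<p$ are unaffected for $u\in\Gamma$.

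Each entry $g$ of $D$ therefore lies above an entry $g'$ of $D'$. Restoring the coordinates of $g'$ to their original values gives $\hat g\in\Gamma$ with $g'\le\hat g\le g$. Then $\hat g\in D$, so $\hat g=g$. Thus $g'$ determines $g$. □

### 2.3 Acceptability of the updates

The definition of $N_d$ ignores whether the points would be accepted. We check that this does not affect its order. For points in $(0,1)^d$, put

$$a_t=\operatorname{vol}(D_t\cap[0,1]^d)-\operatorname{vol}(D_{t-1}\cap[0,1]^d),\qquad\theta_t=\max_{i<d}p^t_i.$$

With this fixed frame and an update at every iterate, the analogue of the test of Gould and Toint is

$$\sum_{j=\max(1,t-\mu)}^{t}\big(a_j-\gamma\theta_j^2\big)\ge0,\tag{2.3}$$

where $\gamma\in(0,1)$ and $\mu\ge1$ is the memory.

**Lemma 2.2** *There are $2n$ points of $(0,1)^d$ that leave at least $N_d(n)$ entries and satisfy (2.3) for all $t$, all $\gamma\in(0,1)$ and all $\mu\ge1$. They are the criteria of successive full-step SQP iterates for a polynomial problem (1.1), which depends on $n$.*

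**Proof.** Choose $\epsilon\in(0,1)$ with $(1-\epsilon)^{d-1}\ge20n\epsilon$. Rescale an extremal sequence $p^1,\dots,p^n$ into $P=(0,\epsilon)^{d-1}\times(\frac12,1)$, and precede each $p^t$ by

$$q^t=\big(\epsilon,\dots,\epsilon,\tfrac12-\tfrac t{4n}\big).$$

Both orthants of $q^t$ miss the open set $P$. Minimality in an upward closed set is a local property, so the original entries remain entries.

The update at $q^t$ gains volume at least $(1-\epsilon)^{d-1}/(4n)\ge5\epsilon$, and that at $p^t$ loses at most $\epsilon$. The terms of (2.3) are thus alternately at least $4\epsilon$ and at least $-2\epsilon$. Each sum consists of the first term alone or of at least two consecutive terms, so it is non-negative.

Rename the $2n$ points $u^t$, and let $x_t=(t,\dots,t)\in\mathbb R^{d-1}$. Let $c_i$ be a polynomial in the $i$-th variable with value $u^t_i$ and derivative $-u^t_i$ at each $t$. Let $f$ be a polynomial with $f(x_t)=u^t_d$. The only step satisfying the linearized constraints at $x_t$ is $(1,\dots,1)$. □

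## 3 The Worst-Case Number of Entries

From now on $h=\lfloor d/2\rfloor$, and implied constants depend only on $d$.

We begin with a generic family of orthants, in no particular order. An orthant with apex $p$ *owns* coordinate $i$ of a point $u$ if $u$ lies in its closure and $u_i=p_i$. By genericity, a coordinate has at most one owner, which we call an *up-owner* or a *down-owner* according to its type. A *vertex* is a point that is interior to no member of the family and all of whose coordinates are owned. It is *simple* if it has $d$ distinct owners, and *multiple* otherwise.

We use two devices in the spirit of Boissonnat et al. (1998).

*Slicing.* Suppose that a member owns exactly the coordinates in a set $C$ at a vertex $u$. That member and $C$ determine a flat of dimension $d-|C|$. In this flat, $u$ is a vertex of the non-empty traces of the other members.

*Sliding.* Let $u$ be a simple vertex whose coordinate $i$ has a down-owner. Increase $u_i$ until either

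- (a) it equals the $i$-th apex coordinate of another down-owner, or
- (b) the point reaches an up-orthant that did not contain $u$.

The slide certainly stops if $u$ has a second down-owner. The other coordinates keep their owners and no interior is entered, so the point reached is a vertex. It is multiple in case (a). In case (b) it is simple and coordinate $i$ has an up-owner.

A line parallel to $e_i$ carries at most one simple vertex whose coordinate $i$ has a down-owner, since all lower points of the line are interior to that owner. The same holds for up-owners by symmetry. In particular, sliding along a given coordinate is one-to-one.

Part (i) of our first lemma is the known bound quoted in Section 1. Part (iii) is the refinement that we need.

**Lemma 3.1** *Consider a generic family of at most $n$ orthants in $\mathbb R^d$, $d\ge2$.*

*(i) It has $O(n^h)$ vertices.*

*(ii) A given member owns two or more coordinates at $O(n^{h-1})$ vertices.*

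*(iii) Suppose that at most $a\le n$ members are marked, including all the up-orthants. Then $O(an^{h-1})$ vertices have both an up-owner and a marked down-owner.*

**Proof.** We use induction on $d$. In dimensions 0 and 1 there are at most two vertices, and none of the kind in (iii). Part (ii) follows by slicing from (i) in lower dimensions. It shows that there are $O(n^h)$ multiple vertices.

For (i), at most $d$ slides lead from any simple vertex to a multiple one, or to a simple one with at most one down-owner. Each vertex is reached from $O(1)$ others, so it suffices to count vertices of the last kind. Let $i$ be the coordinate with a down-owner, or $i=1$ if there is none. Delete all down-orthants, and decrease coordinate $i$ until it equals the $i$-th apex coordinate of the owner of another coordinate. This gives a multiple vertex of the family of up-orthants. Each of these arises at most $2d$ times, which proves (i).

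Now consider the vertices in (iii). Those whose owners are all marked number $O(a^h)$, by (i). Those at which a marked member owns several coordinates number $O(an^{h-1})$, by (ii). Those at which an unmarked member does so exist only if $d\ge4$, and number $n\cdot O(an^{h-2})$ by slicing and induction.

Any other such vertex is simple and has an unmarked down-owner. Slide along the coordinate of that owner. The marked down-owner ensures that the slide stops, and all marked owners are kept. After at most $d$ slides we reach a vertex already counted, and each is reached $O(1)$ times. □

We now fix a generic sequence of operations at times $1,\dots,n$, with apexes in $(0,1)^d$ and final region $D$. We add $d+1$ erasures that have no effect on $D$. One, at time 0, has apex $(2,\dots,2)$. The one at time $n+i$, for $1\le i\le d$, has $i$-th apex coordinate 0 and all others $2+i$.

For $0\le t\le n+1$, let $\mathcal E_t$ be the family of orthants erased at times $\ge t$, and let $\Phi_t$ be their union. Let $\Psi_t$ be the union of the orthants inserted at times $\ge t$. Let $\mathcal M_t$ be the set of minimal points of the complement of $\Phi_t$. These are exactly the simple vertices of $\mathcal E_t$.

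Suppose that $u\notin\Phi_t$, that $u\le(2,\dots,2)$, and that each coordinate other than $i$ has an owner in $\mathcal E_t$ that owns no other coordinate. Decreasing $u_i$ as far as possible outside $\Phi_t$ then gives a point of $\mathcal M_t$. The erasure at time $n+i$ ensures that the motion stops. We call this *lowering* coordinate $i$.

We follow the sets $\mathcal M_t$ backwards in time. For $t\le n$, each $w\in\mathcal M_t$ has a *parent* $v\in\mathcal M_{t+1}$. If operation $t$ is an erasure owning a coordinate $i$ of $w$, then $v$ is obtained by lowering that coordinate outside $\Phi_{t+1}$, and $w$ is the *$i$-child* of $v$. In this case $v<p^t$. Otherwise $v=w$.

This defines a forest on the pairs $(t,w)$. A *thread* is a path that starts at a root or at a child of a branching node, and continues for as long as there is exactly one child. The threads partition the forest, and the point of a thread can only increase as $t$ decreases.

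**Lemma 3.2** *There are $O(n^h)$ threads.*

**Proof.** There are $O(1)$ roots, and a node has at most $d$ children. Suppose that $v\in\mathcal M_{t+1}$ has an $i$-child and a $j$-child, with $i\ne j$. Let $u\notin\Phi_t$ be the componentwise maximum of these children.

For $l\ne i,j$, genericity implies that coordinate $l$ has the same owner at both children. The closure of this owner therefore contains $u$. Thus $u$ is a vertex of $\mathcal E_t$ at which operation $t$ owns both $i$ and $j$.

Given $i$ and $j$, the point $u$ determines the $j$-child, since a line parallel to $e_i$ contains at most one point of $\mathcal M_t$. It therefore determines $v$. By Lemma 3.1(ii), there are $O(n^{h-1})$ branching nodes for each $t$. □

A thread is *alive* at time $t$ if it has a point at that time and this point is outside $\Psi_t$. The set $\Psi_t$ is upward closed and grows as $t$ decreases. The times at which a thread is alive, if any, thus form an interval, whose least element we call the *end* of the thread.

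Let $g$ be an entry of $D$, and let $\sigma$ be the time of the last insertion whose orthant contains $g$. Then $g\notin\Phi_{\sigma+1}$. For each $i$ and all $\epsilon>0$ we have $g-\epsilon e_i\notin D$. So either $g_i=p^\sigma_i$, or a member of $\mathcal E_{\sigma+1}$ owns coordinate $i$ of $g$ and no other. The *rank* of $g$ is the number of coordinates with $g_i=p^\sigma_i$.

**Lemma 3.3** *There are $O(n^h)$ entries of rank different from one. If $d$ is even, there are $O(n^h)$ entries in all.*

**Proof.** An entry of rank zero belongs to $\mathcal M_{\sigma+1}$ and to $\Psi_\sigma\setminus\Psi_{\sigma+1}$. It is therefore the point of a thread at its end, and Lemma 3.2 applies.

An entry of rank $j\ge1$ is a vertex of $\mathcal E_{\sigma+1}\cup\{U(p^\sigma)\}$. Slicing and Lemma 3.1(i) give $O(n^{\lfloor(d-j)/2\rfloor})$ such entries for each $\sigma$. This is $O(n^{h-1})$ if $j\ge2$ or $d$ is even. □

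The entries of rank one are the heart of the matter, because a single thread may give rise to many of them. We separate them by time scale.

**Lemma 3.4** *There are $O(n^h\log n)$ entries of rank one.*

**Proof.** By symmetry, consider only entries with $g_1=p^\sigma_1$. Let $\rho$ be the time of the last operation whose orthant has $g$ in its interior. It exists because of operation 0, and $\rho<\sigma$.

Operation $\rho$ is an erasure. Otherwise $g-\epsilon e_1$ would be inserted at time $\rho$ for all small $\epsilon>0$, and removed later by an erasure that spares $g$. The first apex coordinate of that erasure would equal $p^\sigma_1$, contrary to genericity.

Bisect $\{0,\dots,n\}$ recursively. This gives $O(\log n)$ levels, each consisting of disjoint intervals. Assign $g$ to the interval $I=[t_0,t_1]$ whose halves $[t_0,\tau-1]$ and $[\tau,t_1]$ contain $\rho$ and $\sigma$ respectively.

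As $\rho<\tau$, we have $g\notin\Phi_\tau$. Lowering its first coordinate gives $v\in\mathcal M_\tau$, and $v_1<g_1$ by genericity. No insertion at a time $\ge\tau$ other than $\sigma$ contains $g$: it cannot have $g$ in its interior, and every coordinate of $g$ already has an owner. Hence $g$ is the first point of $\Psi_\tau$ on the ray from $v$ in direction $e_1$. The thread through $(\tau,v)$ is thus alive at time $\tau$, and this thread and $I$ determine $g$.

*Case 1: the thread is not alive at time $t_0$.* Its end then lies in $I$. For a given thread, this happens for at most one interval on each level. By Lemma 3.2, this case accounts for $O(n^h)$ entries per level.

*Case 2: the thread is alive at time $t_0$.* Let $w\ge v$ be its point at that time. Each coordinate in which $w$ differs from $v$ is owned by an erasure in $I$, and the others have kept their owners. Note that $w_j\ge g_j$ for $j\ge2$. Since $g\in\Psi_{t_0}$ and $w\notin\Psi_{t_0}$, we have $w_1<g_1$. Since $g\in\Phi_{t_0}$ and $w\notin\Phi_{t_0}$, we also have $w_j>g_j=v_j$ for some $j\ge2$.

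Consider the family formed by $\mathcal E_{t_0}$ and the insertions in $I$, and mark the operations in $I$. Then $w$ is a simple vertex whose coordinate $j$ has a marked down-owner. Slide $w$ along coordinate 1. The slide stops at the value $g_1$ at the latest, because the point then lies in $U(p^\sigma)$.

If it stops by (b), the vertex reached is of the kind in Lemma 3.1(iii). If it stops by (a), the owner of some coordinate $l\ge2$ of $w$ has first apex coordinate at most $g_1$. But the owner of coordinate $l$ of $g$, which is also that of $v$, has first apex coordinate larger than $g_1$. So coordinate $l$ has changed, and its owner at $w$ is marked. We have then reached a vertex at which a marked member owns two coordinates.

By Lemma 3.1(ii) and (iii), only $O(|I|n^{h-1})$ vertices can be reached. Each determines $w$, hence the thread, hence $g$. Summing over the intervals of a level again gives $O(n^h)$. □

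We turn to lower bounds, starting in $\mathbb R^3$ with coordinates $(x,y,z)$. The double induction below is modelled on the construction of Davenport–Schinzel sequences by Hart and Sharir (1986) and its realization by segments in Wiernik and Sharir (1988). The additional difficulty is that each entry needs both an insertion and an erasure, and both must be used again with new partners.

A *box* is a product of compact non-degenerate intervals. Write $R\prec R'$ if the $x$-side of $R$ lies entirely below that of $R'$, while its $y$- and $z$-sides lie entirely above those of $R'$. A closed orthant with apex in one of these boxes then misses the other. We write $x(O),y(O),z(O)$ for the apex coordinates of an operation $O$.

A *scheme of width $m$* consists of a sequence of operations, boxes $R_1\prec\dots\prec R_W$ called *cells*, and finitely many points called *witnesses*, with three properties.

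**S1:** The operations whose closed orthants meet a cell $X\times Y\times Z$ are, in order of time, $H_1,V_1,\dots,H_m,V_m$. The $H_j$ are erasures and the $V_j$ are insertions. Moreover:

- $x(V_1)<\dots<x(V_m)$ lie in $\operatorname{int}X$, $y(V_j)\in\operatorname{int}Y$, and $z(V_j)$ is below $Z$;
- $z(H_1)>\dots>z(H_m)$ lie in $\operatorname{int}Z$, $x(H_j)\in\operatorname{int}X$, and $y(H_j)$ is above $Y$.

**S2:** Each witness is incomparable with every other witness and with every point of every cell.

**S3:** The last three operations whose closed orthants contain a witness $u$ are, in order, an erasure with $u$ in its interior, an insertion owning only the $x$-coordinate of $u$, and an erasure owning only its $z$-coordinate.

The coordinates $x(H_j)\in\operatorname{int}X$ and $y(V_j)\in\operatorname{int}Y$ are *free*: S1–S3 must hold for all their values. Increasing continuous changes of each coordinate preserve schemes, so a copy of a scheme can be placed inside any box.

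The final region has at least as many entries as there are witnesses. Indeed, S3 shows that a witness $u$ lies in the region, while $u-\epsilon e_1$ and $u-\epsilon e_3$ do not for small $\epsilon>0$. An entry below $u$ therefore shares its $x$- and $z$-coordinates. By S2, no two witnesses share both.

**Lemma 3.5** *Let $r\ge1$. Suppose that $\Lambda$ is a scheme of width $m-1$ with $B$ cells, and that $G$ is a scheme of width $M=(r+1)B$ with $C$ cells. Then there is a scheme of width $m$ with $rBC$ cells, whose operations are those of $G$ and of $rC$ copies of $\Lambda$. It has all their witnesses and $(M-1)C$ more.*

**Proof.** We do the following in each cell $R=X\times Y\times Z$ of $G$. Let its operations be $H_1,V_1,\dots,H_M,V_M$, and put $x_j=x(V_j)$ and $z_j=z(H_j)$. Choose $y_0>y_1>\dots>y_M$ in $\operatorname{int}Y$. For $1\le j\le M$, take small disjoint closed intervals $X_j$, $Y_j$, $Z_j$ centred at $x_j$, $y_j$, $z_j$, interior to the sides of $R$, with $Y_1$ below $y_0$. The new cells are

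$$R'_j=X_j\times Y_j\times Z_{j-B},\qquad B<j\le M.$$

For these $j$, confine $y(V_j)$ to $\operatorname{int}Y_j$ and $x(H_{j-B})$ to $\operatorname{int}X_j$. Fix the other free coordinates: let $y(V_j)=y_j$ for $j\le B$, and let $x(H_j)$ be a point of $\operatorname{int}X$ above $X_M$ for $j>M-B$.

For $\beta=1,\dots,r$, let $Q_\beta\subset R$ be a box containing in its interior the $B$ cells with $\beta B<j\le(\beta+1)B$. Take these boxes so small that $Q_1\prec\dots\prec Q_r$ and

$$x>x_{\beta B},\quad y<y_0,\quad z>z_{\beta B+1}\qquad\text{on }Q_\beta.\tag{3.1}$$

Place in $Q_\beta$ a copy of $\Lambda$ whose cells are these $R'_j$. Choose the changes of coordinates so that the copied insertions meeting $R'_j$ have $x>x_j$, and the copied erasures meeting it have $z<z_{j-B}$. All copies are executed after $G$. The additional witnesses are

$$u_j=(x_j,\,y_0,\,z_{j+1}),\qquad1\le j<M.$$

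*Property S1.* The orthant of $V_i$ meets $R'_j$ exactly when $i\le j$, as seen from $x$, and $i\ge j$, as seen from $y$. The closed orthant of $H_i$ meets it exactly when $i\ge j-B$, as seen from $x$, and $i\le j-B$, as seen from $z$. Copies in other boxes do not meet it. The operations of $R'_j$ are therefore $H_{j-B},V_j$, followed by the $m-1$ pairs from its copy of $\Lambda$. Their apexes are placed as required.

*Property S2.* By (3.1), $u_j$ could be comparable with a point of $Q_\beta$ only by lying above it. This requires $j>\beta B$ from the $x$-coordinate and $j<\beta B$ from the $z$-coordinate, which is impossible. The $u_j$ are mutually incomparable, since $x_j$ increases and $z_{j+1}$ decreases. All other cases follow from S2 for $G$ and $\Lambda$ and from the ordering of the boxes.

*Property S3.* A witness in a copy of $\Lambda$ keeps its last three operations, because $G$ comes earlier and the other copies miss its box. The witnesses of $G$ and the $u_j$ are incomparable with all points of the boxes $Q_\beta$, so no copy affects them.

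The closed orthants of $V_i$ for $i>j$ and of $H_i$ for $i>j+1$ do not contain $u_j$. Since $x(H_j)$ and $x(H_{j+1})$ exceed $x_j$, the last three operations for $u_j$ are $H_j,V_j,H_{j+1}$. They have the required form.

Finally, every value allowed for a free coordinate of the new scheme was allowed in $G$ or in the copy of $\Lambda$. These arguments therefore hold for all such values. □

Define $A_1(j)=2j$, and let $A_{k+1}(j)$ be the result of applying $A_k$ to 1 a total of $j$ times. Thus $A_2(j)=2^j$. The inverse Ackermann function is $\alpha(n)=\min\{k\mid A_k(k)\ge n\}$.

**Lemma 3.6** *For all $n\ge1$, $N_3(n)\ge n(\alpha(n)-5)/12$.*

**Proof.** By (2.2), we may assume that $r=\alpha(n)-5\ge3$. We define schemes $S_{k,m}$ of width $m$, with $W_{k,m}$ cells. If $k=0$ or $m=0$, take one cell, $2m$ operations as in S1, and no witness. Otherwise apply Lemma 3.5 with

$$\Lambda=S_{k,m-1},\qquad B=W_{k,m-1},\qquad M=(r+1)B,\qquad G=S_{k-1,M}.$$

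We claim that $S_{k,m}$ has at most $2(1+1/r)^k\,mW_{k,m}$ operations and at least $kmW_{k,m}$ witnesses. This is clear if $km=0$. Otherwise write $W=W_{k,m}=rBC$, so that $MC=(1+1/r)W$. By induction on $k$ and then on $m$, the number of operations is at most

$$2(1+1/r)^{k-1}MC+2(1+1/r)^k(m-1)W=2(1+1/r)^k\,mW.$$

The number of witnesses is at least

$$(k-1)MC+(M-1)C+k(m-1)W\ge kmW.$$

We next bound $F_{k,m}=(r+1)W_{k,m}$, claiming that

$$F_{k,m}\le A_{k+2}(2m+r+1).\tag{3.2}$$

This holds if $km=0$. Otherwise $M=F_{k,m-1}$ and $F_{k,m}\le MF_{k-1,M}$. Put $s=A_{k+2}(2m+r-1)$, so that $s\ge M$ by induction and $s\ge r+1\ge4$. We have $A_{k+1}(j+1)\ge2A_{k+1}(j)$ and $A_{k+1}(s)\ge2^s\ge4s$. Hence

$$F_{k,m}\le sA_{k+1}(3s)\le A_{k+1}(4s)\le A_{k+1}(A_{k+1}(s))=A_{k+2}(2m+r+1).$$

Now let $W=W_{r,1}$. The scheme $S_{r,1}$ has at most $6W$ operations and at least $rW$ witnesses. By (3.2),

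$$6W\le2A_{r+2}(r+3)\le A_{r+4}(r+4)<n.$$

Place $\lfloor n/(6W)\rfloor\ge n/(12W)$ copies in boxes ordered by $\prec$. Together they use at most $n$ operations and have at least $rn/12$ witnesses. Lemma 2.1 completes the proof. □

The usual product with a planar staircase raises the dimension.

**Lemma 3.7** *For $d\ge2$, $N_{d+2}(2n)\ge(n+1)N_d(n)$.*

**Proof.** Take an extremal sequence with apexes in $(0,1)^d$ and final region $D$. Append the coordinates $(0,0)$ to the apex of each insertion, and $(n+1,n+1)$ to that of each erasure. Then perform erasures with apexes $(1,\dots,1,i,n+1-i)$ for $i=1,\dots,n$.

Inside the downward closed set $L(1,\dots,1,n+1,n+1)$, the result coincides with $D\times S$, where $S\subset\mathbb R^2$ has minimal points $(i,n-i)$, $0\le i\le n$. Each entry of $D$ thus gives $n+1$ entries. □

These lemmas combine to give our main result.

**Theorem 3.8** *Fix $d\ge2$, and let $N_d(n)$ be the largest number of entries after at most $n$ updates (2.1). If $d$ is even, then $N_d(n)=\Theta(n^{d/2})$. If $d$ is odd, there are constants $\kappa_1,\kappa_2>0$, depending only on $d$, such that for all large $n$*

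$$\kappa_1\,n^{(d-1)/2}\,\alpha(n)\ \le\ N_d(n)\ \le\ \kappa_2\,n^{(d-1)/2}\log n.$$

*The lower bounds remain valid, with smaller constants, for sequences of full SQP steps on polynomial problems depending on $n$ that satisfy (2.3) for every $\gamma\in(0,1)$ and $\mu\ge1$.*

**Proof.** The upper bounds follow from Lemmas 2.1, 3.3 and 3.4. The lower bounds follow from (2.2), Lemma 3.6 and repeated use of Lemma 3.7, since $N_d$ is non-decreasing and $\alpha(2n)\le\alpha(n)+1$. The last statement follows from Lemma 2.2. □

## 4 Conclusion and Perspectives

The non-monotone update needs no more worst-case storage than the monotone one only when there are two criteria. With three, for instance the objective and two groups of constraints, the number of entries per update is unbounded but is $O(\log n)$. With four or more, the list can grow at least quadratically. In every fixed dimension the growth exponent is $\lfloor d/2\rfloor$.

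These are worst-case statements about the explicit list, and they say nothing about typical runs. One may instead store the $n$ points themselves, which is enough to decide whether a trial point is dominated. The corners of the region are then no longer at hand for computing its contribution to the volume.

The exact order for odd $d$ remains open, already for three criteria, where it lies between $n\alpha(n)$ and $n\log n$.

## References

J.-D. Boissonnat, M. Sharir, B. Tagansky and M. Yvinec. Voronoi diagrams in higher dimensions under certain polyhedral distance functions. *Discrete and Computational Geometry*, 19, 1998.

R. Fletcher and S. Leyffer. Nonlinear programming without a penalty function. *Mathematical Programming*, 91, 2002.

N. I. M. Gould, S. Leyffer and Ph. L. Toint. A multidimensional filter algorithm for nonlinear equations and nonlinear least-squares. *SIAM Journal on Optimization*, 15, 2004.

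N. I. M. Gould and Ph. L. Toint. Global convergence of a non-monotone trust-region filter algorithm for nonlinear programming. In *Multiscale Optimization Methods and Applications*, Springer, 2006.

S. Hart and M. Sharir. Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. *Combinatorica*, 6, 1986.

H. Kaplan, N. Rubin, M. Sharir and E. Verbin. Efficient colored orthogonal range counting. *SIAM Journal on Computing*, 38, 2008.

K. Klamroth, R. Lacour and D. Vanderpooten. On the representation of the search region in multi-objective optimization. *European Journal of Operational Research*, 245, 2015.

A. Wiernik and M. Sharir. Planar realizations of nonlinear Davenport–Schinzel sequences by segments. *Discrete and Computational Geometry*, 3, 1988.
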